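# Pseudorandomness of the Sticky Random Walk under Group Symmetries

Claude

*Autonomous unpublished manuscript*

## Abstract

Walks on $\lambda$-expanders with balanced binary labels fool all symmetric functions with error $O(\lambda)$, a line of results that began with the sticky random walk. We ask how much symmetry this requires. To every permutation group $G$ on $n$ coordinates, and every order in which the walk fills them, we attach a threshold $\lambda_*$, defined through Krawtchouk functions of the orbits of $G$. Every $\lambda$-expander with $p$ equally frequent labels fools all $G$-invariant tests with error at most $16\sqrt p\,\lambda/\lambda_*$. Conversely, for $\lambda\le 1/8$, some $G$-invariant test detects the binary sticky walk with advantage $1-O(\lambda_*/\lambda)$.

For every $G$ and 99% of orders, we determine $\lambda_*$ up to an absolute constant factor from the number of orbits of $G$ on tuples. We also show that $\lambda_*=\Omega(1)$ in every order exactly when $G$ contains the alternating groups on the parts of a partition with boundedly many parts. In most orders far less is needed: the $2^{n-1}$ symmetries of a complete binary tree suffice. For properties of $v$-vertex graphs, $\lambda_*$ always lies between $\Omega(1/\sqrt v)$ and $O(\sqrt{\log v/v})$, and both ends are attained.

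## 1 Introduction

A random walk on an expander graph is a standard substitute for independent samples. One labels the vertices, records the labels seen at $n$ consecutive times, and asks which tests can tell this string from an independent one. The simplest example is the sticky random walk, which keeps its symbol with probability $\lambda$ and otherwise draws a fresh one.

Guruswami and Kumar [GK21] used Krawtchouk functions to show that the Hamming weight of the binary sticky walk is $O(\lambda)$-close to binomial in total variation distance (TVD). Cohen, Peri and Ta-Shma [CPT21] took the problem to general expanders, and the $O(\lambda)$ bound for these was obtained in [CMP+22, GV22]. For $p$ balanced labels, Golowich and Vadhan [GV22] proved the bound $p^{O(p)}\lambda$. Anand and Umans [AU23] pursued the Krawtchouk approach for the sticky walk on $p$ symbols. The best general bound we know of is due to Jeronimo, Mittal and Roy.

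*Fooling symmetric functions (Theorem 1.3 of [JMR25]).* A walk on a $\lambda$-expander with $p$ equally frequent labels fools every symmetric test $[p]^n\to[0,1]$ with error $O(p\lambda)$.

They improve this to $O(\sqrt p\,\lambda)$ for Cayley graphs on $\mathbb Z_p$, and they also treat symmetries that come from a group structure on the alphabet.

These theorems on symmetric functions require invariance under all $n!$ permutations of the coordinates. Graph properties, recursive majorities and functions of several separate counts have smaller symmetry groups. This suggests the following question.

> For which permutation groups $G\le S_n$ do the sticky walk, and expander walks in general, fool every $G$-invariant test?

Analogous questions have been studied for threshold widths [BK97] and quantum speedups [BCG+20], but to our knowledge not for expander walks. A new feature here is that the answer depends on the order $P$ in which the walk fills the coordinates. The test is always chosen after the order.

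We first show that one number governs the problem. Section 3 replaces the Krawtchouk functions by sums over orbits of $G$. It defines $\lambda_*=\lambda_*(G,P)$ as the stickiness at which the resulting second moment equals $2$. If every label has frequency at least $f$, then every $\lambda$-expander walk $X$ satisfies
$$\mathrm{TVD}_G(X)\le \frac{16\lambda}{\sqrt f\,\lambda_*}\qquad\text{(Theorem 4.3)},$$
where $\mathrm{TVD}_G$ is the largest advantage of a $G$-invariant test. For even $p$ and $\lambda\le1/8$, the sticky walk satisfies
$$\mathrm{TVD}_G(S(n,p,\lambda))\ge 1-\frac{C\lambda_*}{\lambda}\qquad\text{(Theorem 5.2)}.$$
Thus, for balanced binary labels, the best constant in an $O(\lambda)$ bound is of order $1/\lambda_*$, and the sticky walk attains it. For $G=S_n$ we have $\lambda_*\asymp1$, so this case gives the bound $O(\sqrt p\,\lambda)$ for balanced labels on all expanders.

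We then express $\lambda_*$ in terms of the group. Let $r_j(G)$ be the number of orbits of $G$ on $[n]^j$. Theorem 6.3 shows that, for every $G$ and 99% of orders,
$$\lambda_*^{-2}\;\asymp\;\kappa(G):=\max\Big\{1,\ \max_{k\ge1}\frac{r_{2k}(G)^{1/k}}{kn}\Big\}.$$
So the $O(\lambda)$ theorem survives in most orders exactly when $r_{2k}(G)\le (O(kn))^k$ for all $k$. Requiring it in every order is much more restrictive. By Theorem 7.3, this holds exactly when the coordinates split into boundedly many parts whose alternating groups all lie in $G$.

Section 8 gives the following values, up to absolute constants.

| Symmetry | $\lambda_*$ in 99% of orders | $\lambda_*$ in the worst order |
|---|---|---|
| all permutations | $1$ | $1$ |
| complete binary tree with $n$ leaves | $1$ | $1/\sqrt n$ |
| isomorphisms of $v$-vertex graphs | $\sqrt{\log v/v}$ | $1/\sqrt v$ |
| none | $1/\sqrt n$ | $1/\sqrt n$ |

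The tree group has only $2^{n-1}$ elements. No group of size $2^{o(n)}$ has $\lambda_*=\Omega(1)$ in any order (Lemma 3.5).

Several ingredients come from earlier work. The shift function and the passage from Krawtchouk coefficients to TVD are from [GK21], as used in [AU23]. Splitting each step into a uniform part and an error follows [Ta17, CPT21]. Writing the second moment of a mixture as an overlap is standard in testing [ABDL10], and our sum over even subgraphs is the high-temperature expansion of the Ising model. Section 5 smooths a statistic and then applies concentration, in the spirit of the blowing-up method [AGK76] and its semigroup form [LHV20]. The proofs quote two substantial results: a log-Sobolev inequality [BB19] and a bound on the orders of primitive groups [Mar02].

## 2 Preliminaries: Notation and Conventions

Throughout, $n\ge2$, $G\le S_n$, and $\mathbb E_g$ averages over a uniform $g\in G$. The number of fixed points of $g$ is $\operatorname{fix}(g)$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Logarithms are natural. We often use $n!/(n-j)!\ge(n/e)^j$.

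For $x\in\{\pm1\}^n$, let $x^i$ be $x$ with coordinate $i$ flipped, and let $\chi_T(x)=\prod_{i\in T}x_i$. Permutations act on functions by $(gL)(x)=L(x_{g(1)},\dots,x_{g(n)})$. Graphs are identified with their edge sets. A multigraph is *even* if all its degrees are even, and *leafless* if no degree equals one. Two parallel edges form a cycle of length two.

**Definition 2.1 (Order).** An order is a listing $\pi_1,\dots,\pi_n$ of $[n]$. We denote it by its path $P=\{\pi_1\pi_2,\dots,\pi_{n-1}\pi_n\}$. The multigraph $P\sqcup gP$ contains the edges of both paths, with common edges doubled. Its maximum degree is at most $4$.

**Definition 2.2 (Expander walk).** A $\lambda$-expander is a symmetric stochastic matrix $A$ on a finite set $V$ with $\|A-J\|\le\lambda$, where $J$ has all entries $1/|V|$. Label $V$ by $[p]$ so that label $b$ has frequency $f_b>0$, and put $f=\min_bf_b$. Run the chain from a uniform vertex and write its $i$-th label in coordinate $\pi_i$. The resulting string $X$ is a $\lambda$-expander walk in the order $P$. The string $U$ has independent coordinates with law $(f_b)$.

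**Definition 2.3 (Sticky random walk).** The walk $S(n,p,\lambda)$ is the case $V=[p]$, $A=(1-\lambda)J+\lambda I$, with the identity labeling. Our parameter is the second eigenvalue, which is $p$ times the parameter in the definition of [AU23]. For $p=2$ we use the symbols $\pm1$.

**Definition 2.4 (Total variation distance under $G$).** Let $\mathrm{TVD}_G(X)$ be the maximum of $|\mathbb E\psi(X)-\mathbb E\psi(U)|$ over $G$-invariant tests $\psi:[p]^n\to[0,1]$. It is the TVD between the $G$-orbit of $X$ and the $G$-orbit of $U$.

Unless stated otherwise, inner products of functions on $[p]^n$ are taken under the law of $U$.

**Lemma 2.5.** *If $L$ is the density of $X$ with respect to $U$, then* $\mathrm{TVD}_G(X)\le\frac12\big(\mathbb E_g\langle L,gL\rangle-1\big)^{1/2}$.

*Proof.* The function $\bar L=\mathbb E_g\,gL$ is the orthogonal projection of $L$ onto the invariant functions. An invariant test has advantage $|\langle\psi,\bar L-1\rangle|\le\frac12\|\bar L-1\|_1\le\frac12\|\bar L-1\|_2$. Finally, $\|\bar L-1\|_2^2=\langle L,\bar L\rangle-1$. ∎

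## 3 A Generalization of the Krawtchouk Functions

This section computes the second moment for the binary sticky walk and defines the threshold.

**Definition 3.1 (Krawtchouk function of an orbit).** For an orbit $O$ of $G$ on subsets of $[n]$, let $K_O=\sum_{T\in O}\chi_T$.

These functions form an orthogonal basis of the invariant functions on $\{\pm1\}^n$, with $\|K_O\|_2^2=|O|$. For $G=S_n$ they are the usual Krawtchouk functions.

**Definition 3.2 (Shift).** If $P$ visits a set $T$ of size $2k$ at times $a_1<\dots<a_{2k}$, put $\operatorname{sh}(T)=\sum_{i=1}^k(a_{2i}-a_{2i-1})$. Note that $\operatorname{sh}(T)\ge k$.

Write $\mathbb EK_O$ for the expectation under $S(n,2,\lambda)$, and set
$$W_k(\lambda)=\sum_{O\text{ an orbit of }2k\text{-sets}}\frac{(\mathbb EK_O)^2}{|O|},\qquad Z(\lambda)=1+\sum_{k\ge1}W_k(\lambda).$$

**Lemma 3.3.** *We have $\mathbb EK_O=\sum_{T\in O}\lambda^{\operatorname{sh}(T)}$ for orbits of even sets, and $\mathbb EK_O=0$ otherwise. If $L$ is the density of $S(n,2,\lambda)$, then*
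$$W_k(\lambda)=\mathbb E_g\sum_{|T|=2k}\lambda^{\operatorname{sh}(T)+\operatorname{sh}(gT)},\tag{1}$$
$$Z(\lambda)=\|\bar L\|_2^2=\mathbb E_g\sum_{F\subseteq P\sqcup gP\text{ even}}\lambda^{|F|}.\tag{2}$$

*Proof.* Let $\partial I$ be the set of odd-degree vertices of $I\subseteq P$. Then
$$L(x)=\prod_{ij\in P}(1+\lambda x_ix_j)=\sum_{I\subseteq P}\lambda^{|I|}\chi_{\partial I}(x).$$
The map $I\mapsto\partial I$ is a bijection onto the even subsets of $[n]$, and $|I|=\operatorname{sh}(\partial I)$. This gives $\mathbb EK_O$. Equation (1) follows because $gT$ is uniform on the orbit of $T$.

Next, $\bar L=\sum_O(\mathbb EK_O/|O|)K_O$, so $\|\bar L\|_2^2=Z(\lambda)$. Finally, $\langle L,gL\rangle$ is the sum of $\lambda^{|I|+|I'|}$ over $I\subseteq P$ and $I'\subseteq gP$ with $\partial I=\partial I'$. This condition says that $I\sqcup I'$ is even. ∎

By (1), $Z-1$ is a polynomial with nonnegative coefficients and no terms of degree below two. Also $Z(1)=2^{n-1}\ge2$.

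**Definition 3.4 (Threshold).** Let $\lambda_*=\lambda_*(G,P)\in(0,1]$ be the unique positive solution of $Z(\lambda)=2$.

For the trivial group, $Z(\lambda)=(1+\lambda^2)^{n-1}$ and $\lambda_*\asymp n^{-1/2}$.

**Lemma 3.5.** *The threshold has the following properties.*

*(a) $Z(\lambda)-1\le(\lambda/\lambda_*)^2$ for $\lambda\le\lambda_*$.*

*(b) $\mathbb E_g\exp(\lambda_*^2|P\cap gP|/2)\le2$. In particular, $\lambda_*^2\le2\log(2|G|)/(n-1)$.*

*(c) $\sum_O|P\cap O|^2/|O|\le\lambda_*^{-2}$, where $O$ runs over the orbits on unordered pairs.*

*(d) If $H\le G$, then $\lambda_*(H,P)\le\lambda_*(G,P)$.*

*Proof.* Part (a) follows from the form of $Z-1$. Keeping only unions of doubled edges in (2) gives $\mathbb E_g(1+\lambda_*^2)^{|P\cap gP|}\le2$. Since $1+s\ge e^{s/2}$ on $[0,1]$, this proves the first claim of (b), and the term $g=\mathrm{id}$ gives the second. Bernoulli's inequality gives (c), whose left side equals $\mathbb E_g|P\cap gP|$. Part (d) holds because enlarging the group can only decrease the norm of the projection $\bar L$. ∎

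## 4 Upper Bounds for the Total Variation Distance

A general expander has correlations, such as those of odd order, that the binary sticky walk lacks. We show that they cost only a constant factor in $\lambda/\sqrt f$.

**Lemma 4.1.** *The density of a $\lambda$-expander walk can be written as $L=\sum_{I\subseteq P}L_I$, where:*

*(i) $L_I$ depends only on the coordinates covered by $I$;*

*(ii) averaging $L_I$ over a coordinate of degree one in $I$ gives zero;*

*(iii) $\|L_I\|_2\le(\lambda/\sqrt f)^{|I|}$.*

*Proof.* Give $V$ the uniform probability measure, and let $D_b$ be multiplication by the indicator of label $b$. The walk sees $b_1,\dots,b_n$ with probability $\langle\mathbf 1,D_{b_1}AD_{b_2}\cdots AD_{b_n}\mathbf 1\rangle$.

Write $A=J+E$, and let $L_I$ be the term of the density in which $E$ is chosen exactly on the steps in $I$. Each $J$ splits the inner product into two factors. Hence $L_I$ is a product over the components of $I$, and a component with $m$ edges contributes
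$$\tau(b_0,\dots,b_m)=\frac{\langle\mathbf 1,D_{b_0}ED_{b_1}\cdots ED_{b_m}\mathbf 1\rangle}{f_{b_0}\cdots f_{b_m}}.$$
This proves (i). Part (ii) follows because the $D_b$ sum to the identity, $E$ is symmetric and $E\mathbf 1=0$.

For (iii), put $w_{m+1}=\mathbf 1$ and $w_j=ED_{b_j}w_{j+1}$, so that
$$\|\tau\|_2^2=\sum_{b_0,\dots,b_m}\frac{\langle D_{b_0}\mathbf 1,w_1\rangle^2}{f_{b_0}\cdots f_{b_m}}.$$
The vectors $D_b\mathbf 1/\sqrt{f_b}$ are orthonormal, so $\sum_{b_0}\langle D_{b_0}\mathbf 1,w_1\rangle^2/f_{b_0}\le\|w_1\|^2$. For $j=1,\dots,m$ in turn,
$$\sum_{b_j}\frac{\|w_j\|^2}{f_{b_j}}\le\frac{\lambda^2}{f}\sum_{b_j}\|D_{b_j}w_{j+1}\|^2=\frac{\lambda^2}{f}\|w_{j+1}\|^2.$$
Thus $\|\tau\|_2^2\le(\lambda^2/f)^m$. Different components use disjoint coordinates, so their norms multiply. ∎

**Corollary 4.2.** *If $t=\lambda/\sqrt f\le1/16$, then $\mathbb E_g\langle L,gL\rangle\le Z(8t)$.*

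*Proof.* By (i) and (ii), $\langle L_I,gL_{I'}\rangle=0$ unless $I\sqcup gI'$ is leafless. By (iii) and Cauchy–Schwarz, it is always at most $t^{|I|+|I'|}$. Therefore
$$\langle L,gL\rangle\le\sum_{F\subseteq P\sqcup gP\text{ leafless}}t^{|F|}\le\sum_{F\subseteq P\sqcup gP\text{ even}}(8t)^{|F|},$$
where the second inequality is Lemma A.1. Average over $g$ and use (2). ∎

**Theorem 4.3.** *For every group $G$, every order $P$ and every $\lambda$-expander walk $X$ in that order,*
$$\mathrm{TVD}_G(X)\le\frac{16\lambda}{\sqrt f\,\lambda_*(G,P)}.$$

*Proof.* Let $t=\lambda/\sqrt f$. If $t>\lambda_*/16$, the bound exceeds $1$. Otherwise Lemma 2.5, Corollary 4.2 and Lemma 3.5(a) give $\mathrm{TVD}_G(X)\le\frac12\sqrt{Z(8t)-1}\le4t/\lambda_*$. ∎

## 5 Lower Bounds for the Total Variation Distance

A large second moment can be caused by rare strings, so it does not by itself give a test. We obtain one by squaring a single level of the Krawtchouk expansion and smoothing it. The logarithm of the result varies slowly enough to concentrate.

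**Lemma 5.1.** *Let $h\ne0$ be a function of degree at most $d$ on $\{\pm1\}^n$. Put $\Phi(x)=\mathbb E\,h(y)^2$, where $y$ is obtained from $x$ by flipping each coordinate independently with probability $1/4$. Then, for every $x$,*
$$\sum_i\big(\log\Phi(x)-\log\Phi(x^i)\big)^2\le64d.$$

*Proof.* Fix $x$ and take norms under the law of $y$, so that $\Phi(x)=\|h\|^2>0$. Replacing $x$ by $x^i$ multiplies this law by a function $\varrho(y_i)\in\{1/3,3\}$ of mean one. In particular, $\Phi(x^i)/\Phi(x)\in[1/3,3]$.

Let $h_i$ be the average of $h$ over $y_i$. Since $\mathbb E[h_i^2(\varrho-1)]=0$,
$$|\Phi(x^i)-\Phi(x)|=\big|\mathbb E[(h^2-h_i^2)(\varrho-1)]\big|\le4\|h-h_i\|\,\|h\|.$$
Expanding $h$ in the orthonormal product basis for the law of $y$ gives $\sum_i\|h-h_i\|^2\le d\|h\|^2$. The claim follows from $|\log s|\le2|s-1|$ on $[1/3,3]$. ∎

**Theorem 5.2.** *For every group $G$, every order $P$, every even $p$ and $0<\lambda\le1/8$,*
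$$\mathrm{TVD}_G(S(n,p,\lambda))\ge1-\frac{C\lambda_*(G,P)}{\lambda}.$$

*Proof.* Grouping the symbols into two equal classes, as in [AU23], turns $S(n,p,\lambda)$ into $S(n,2,\lambda)$ and preserves invariance. So let $p=2$, and let $\mu$ be the law of the walk. Put $\rho=\lambda/\lambda_*$ and $C_0=32e^{384}$. We may assume $\rho\ge C_0$.

Since $\sum_{k\ge1}W_k(\lambda_*)=1$, some $k$ has $W_k(\lambda_*)\ge2^{-k}$. Every monomial of $W_k$ has degree at least $2k$, so $W_k(\lambda)\ge(\rho^2/2)^k$. Define
$$h=W_k(\lambda)^{-1/2}\sum_{O\text{ an orbit of }2k\text{-sets}}\frac{\mathbb EK_O}{|O|}K_O.$$
This function is invariant and homogeneous of degree $2k$. It satisfies $\mathbb E_Uh^2=1$ and $\mathbb E_\mu h=\sqrt{W_k(\lambda)}$.

Let $\Phi$ be as in Lemma 5.1. It is invariant, and $\mathbb E_U\Phi=1$. Since $\mathbb E[h(y)\mid x]=4^{-k}h(x)$, Jensen's inequality gives
$$\mathbb E_\mu\Phi\ge16^{-k}W_k(\lambda)\ge(\rho^2/32)^k.$$
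Lemma A.2, applied to $\log\Phi$ with $\sigma^2=128k$, gives $\mathbb E_\mu\Phi\cdot\mathbb E_\mu\Phi^{-1}\le e^{384k}$. Hence $\mathbb E_\mu\Phi^{-1}\le(C_0/\rho^2)^k$. By Markov's inequality,
$$\Pr_U[\Phi>\rho^k]\le\rho^{-k},\qquad\Pr_\mu[\Phi\le\rho^k]\le(C_0/\rho)^k.$$
The invariant test $\mathbf 1[\Phi>\rho^k]$ therefore has advantage at least $1-(C_0+1)/\rho$. ∎

**Corollary 5.3.** *Let $M=\sup_{0<\lambda\le1}\mathrm{TVD}_G(S(n,2,\lambda))/\lambda$. Then $M\asymp1/\lambda_*$. Consequently, every $\lambda$-expander walk $X$ in the same order satisfies $\mathrm{TVD}_G(X)\le CM\lambda/\sqrt f$.*

*Proof.* Theorem 4.3 gives $M\le16\sqrt2/\lambda_*$. Let $C$ be the constant of Theorem 5.2. If $2C\lambda_*\le1/8$, the choice $\lambda=2C\lambda_*$ gives $M\ge1/(4C\lambda_*)$. Otherwise $1/\lambda_*<16C$, and testing whether all coordinates are equal at $\lambda=1$ gives $M\ge1/2$. The last claim now follows from Theorem 4.3. ∎

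## 6 The Threshold in a Random Order

By Burnside's lemma, $r_j(G)=\mathbb E_g\operatorname{fix}(g)^j$. Hence the number $\kappa=\kappa(G)$ of Section 1 is the least $\kappa\ge1$ such that
$$\mathbb E_g\operatorname{fix}(g)^{2k}\le(\kappa kn)^k\quad\text{for all }k\ge1.$$

**Lemma 6.1.** *Fix $g\in S_n$ and sets $T,T'\subseteq[n]$ of size $d\ge1$ with $|T\cap T'|=r$. Put $\beta=\operatorname{fix}(g)/n+\sqrt{d/n}$. For a uniform $\pi\in S_n$,*
$$\Pr[g\pi T=\pi T']\le25^d\beta^r(d/n)^{d-r}.$$

*Proof.* Put $u=d-r$. The pair $(\pi T,\pi T')$ is uniform on a set of size
$$\frac{n!}{r!\,u!^2\,(n-r-2u)!}\ge\frac{(n/e)^{r+2u}}{r!\,u!^2}.$$
The favorable pairs are $(R,gR)$ with $|R|=d$ and $|R\setminus gR|=u$. Such a set $R$ consists of whole cycles of $g$, of total size at most $r$, and $u$ maximal arcs $x,gx,\dots,g^{\ell-1}x$ that start at the points of $R\setminus gR$. There are at most $n^u/u!$ choices of starting points and at most $2^d$ choices of lengths.

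If $r=0$ there are no whole cycles. Otherwise put $z=r/(n\beta)\le1$. The number of choices of whole cycles is at most
$$z^{-r}\prod_{\text{cycles }\gamma\text{ of }g}(1+z^{|\gamma|})\le z^{-r}\exp\big(\operatorname{fix}(g)z+nz^2/2\big)\le(e^{3/2}n\beta/r)^r.$$
Here we used $\operatorname{fix}(g)\le n\beta$ and $n\beta^2\ge d\ge r$. Since $r!\le r^r$ and $u!\le d^u$, the probability is at most $2^de^{5r/2+2u}\beta^r(d/n)^u$. Finally, $2e^{5/2}<25$. ∎

**Lemma 6.2.** *For a uniformly random order $P$ and $\lambda\le1/2$, we have $\mathbb E_PW_k(\lambda)\le(C\lambda^2\kappa)^k$.*

*Proof.* Let $s(T)$ be the shift of $T$ in the order $1,\dots,n$. A set of size $2k$ is determined by its $k$ consecutive pairs. So for any weights $w_i\ge0$,
$$\sum_{|T|=2k}\lambda^{s(T)}\prod_{i\in T}w_i\le\frac1{k!}\Big(\sum_{i<j}\lambda^{j-i}w_iw_j\Big)^k\le\frac1{k!}\Big(2\lambda\sum_iw_i^2\Big)^k.\tag{3}$$
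The last step is Cauchy–Schwarz for each value of $j-i$. By (1),
$$\mathbb E_PW_k(\lambda)=\mathbb E_g\sum_{|T|=|T'|=2k}\lambda^{s(T)+s(T')}\Pr_\pi[g\pi T=\pi T'].$$

Apply Lemma 6.1 with $d=2k$. For fixed $g$ and $T$, sum over $T'$ using (3), with $w_i=\beta$ on $T$ and $w_i=d/n$ elsewhere. These weights satisfy $\sum w_i^2\le d\beta^2+d^2/n\le4k\beta^2$. Then sum over $T$ using (3) with $w_i=1$. This gives
$$\mathbb E_PW_k(\lambda)\le\mathbb E_g\frac{625^k(8\lambda k\beta^2)^k(2\lambda n)^k}{k!^2}\le(C\lambda^2)^k\,\mathbb E_g\Big(\frac{n\beta^2}{k}\Big)^k.$$
Now $n\beta^2/k\le2\operatorname{fix}(g)^2/(kn)+4$. By Minkowski's inequality, the last expectation is at most $(6\kappa)^k$. ∎

**Theorem 6.3.** *For every $G\le S_n$ and $t\ge1$, a uniformly random order $P$ satisfies*
$$\Pr\Big[\frac1{t\sqrt{\kappa(G)}}\le\lambda_*(G,P)\le\frac t{\sqrt{\kappa(G)}}\Big]\ge1-\frac C{t^2}.$$

*Proof.* We may assume that $t$ exceeds a large constant. At $\lambda=1/(t\sqrt\kappa)$, Lemma 6.2 gives $\mathbb E_P[Z(\lambda)-1]\le C/t^2$. If $\lambda_*<\lambda$ then $Z(\lambda)-1>1$, so Markov's inequality proves the lower estimate.

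For the upper estimate we may assume $\kappa>t^2$, since $\lambda_*\le1$. Write $m=\operatorname{fix}(g)$ and choose $k$ with $\mathbb E_gm^{2k}=(\kappa kn)^k$. Call $g$ *heavy* if $m^2\ge\kappa kn/2$. Heavy elements contribute at least half of $\mathbb E_gm^{2k}$.

Let $Y_g\le|P\cap gP|$ count the edges of $P$ with both ends fixed by $g$. For heavy $g$,
$$\mathbb E_PY_g=\frac{m(m-1)}n\ge\frac{m^2}{2n}\ge\frac\kappa4.$$
The indicators of two disjoint steps are nonpositively correlated, and each step meets at most two others. Hence $\operatorname{Var}_PY_g\le3\,\mathbb E_PY_g$. Chebyshev's inequality gives $\Pr_P[Y_g<m^2/(4n)]\le48/\kappa$.

Weight each heavy $g$ by $m^{2k}$. By Markov's inequality, with probability at least $1-96/\kappa$ over $P$, the elements with $Y_g\ge m^2/(4n)$ carry at least half of this weight. In that case $\mathbb E_gY_g^k\ge\frac14(\kappa k/4)^k$, and Lemma 3.5(b) gives
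$$1\ge\mathbb E_ge^{\lambda_*^2Y_g/2}-1\ge\Big(\frac{\lambda_*^2}{2k}\Big)^k\mathbb E_gY_g^k\ge\frac14\Big(\frac{\lambda_*^2\kappa}8\Big)^k.$$
Thus $\lambda_*^2\kappa\le32\le t^2$, except with probability at most $96/t^2$. ∎

## 7 The Threshold in the Worst Order

Put $\Lambda(G)=\max_P\lambda_*(G,P)^{-2}\ge1$. Let $a(G)$ be the least number of parts in a partition $[n]=B_1\sqcup\dots\sqcup B_a$ such that $\operatorname{Alt}(B_1)\times\dots\times\operatorname{Alt}(B_a)\le G$. Singleton parts are allowed, so $a(G)\le n$.

**Lemma 7.1.** *We have $\Lambda(G)\le C\,a(G)$.*

*Proof.* Take an optimal partition and split its parts of size two into singletons. This leaves $q\le2a(G)$ parts, of sizes $n_1,\dots,n_q$. By Lemma 3.5(d), we may replace $G$ by the product of their alternating groups. An orbit $O$ of $2k$-sets is then specified by its type $t_i=|T\cap B_i|$, and
$$|O|=\prod_i\binom{n_i}{t_i}\ge e^{-2k}\prod_i\frac{n_i^{t_i}}{t_i!}.$$

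Fix an order and $\lambda\le1/2$. Let $m^{(\ell)}_{ij}$ count the times $s$ with $\pi_s\in B_i$ and $\pi_{s+\ell}\in B_j$, and put
$$M_{ij}=\sum_{\ell\ge1}\frac{\lambda^\ell m^{(\ell)}_{ij}}{\sqrt{n_in_j}}.$$
Since $m_{ij}^{(\ell)}\le n_j$ and $\sum_jm^{(\ell)}_{ij}\le n_i$, we have $\sum_{i,j}(m^{(\ell)}_{ij})^2/(n_in_j)\le q$. So the Frobenius norm satisfies $\|M\|_F\le2\lambda\sqrt q$.

For a word $w\in[q]^{2k}$, put $M_w=M_{w_1w_2}M_{w_3w_4}\cdots M_{w_{2k-1}w_{2k}}$. Listing the $k$ consecutive pairs of each $T\in O$ in all possible orders gives
$$k!\,\mathbb EK_O\le\prod_in_i^{t_i/2}\sum_{w\text{ of type }(t_i)}M_w.$$
There are $(2k)!/\prod t_i!$ words of this type. Applying Cauchy–Schwarz and summing over types, we obtain
$$W_k(\lambda)\le e^{2k}\binom{2k}k\sum_wM_w^2\le(16e^2\lambda^2q)^k.$$
Thus $Z(\lambda)\le2$ when $\lambda^2=1/(32e^2q)$. ∎

For the converse we use two consequences of choosing the order adversarially. Write $\Lambda=\Lambda(G)$, and let $G_{(B)}$ be the pointwise stabilizer of $B$.

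**Lemma 7.2.** *(a) If $\Gamma_1,\dots,\Gamma_s$ are nonempty, edge-disjoint, $G$-invariant graphs on $[n]$ and $Q$ is a matching, then $\sum_i|Q\cap\Gamma_i|^2/|\Gamma_i|\le\Lambda$.*

*(b) Every $B\subseteq[n]$ satisfies $|B|-1\le2\Lambda\log(2[G:G_{(B)}])$.*

*Proof.* For (a), extend $Q$ to an order and apply Lemma 3.5(c). Then merge the orbits inside each $\Gamma_i$ by Cauchy–Schwarz. For (b), take an order that visits $B$ consecutively. Every $g\in G_{(B)}$ has $|P\cap gP|\ge|B|-1$, so Lemma 3.5(b) applies. ∎

We also need a theorem of Maróti, which rests on the classification of finite simple groups.

*Orders of primitive groups (Corollary 1.1 of [Mar02]).* A primitive group of degree $b$ that does not contain the alternating group has order less than $50\,b^{\sqrt b}$.

**Theorem 7.3.** *Every $G\le S_n$ satisfies*
$$c\,\Lambda(G)\le a(G)\le C\,\Lambda(G)^3\log^2(2\Lambda(G)).$$
*Hence, for a family of groups, expander walks with balanced binary labels fool all invariant tests with error $O(\lambda)$ in every order if and only if $a(G)$ is bounded on the family.*

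*Proof.* The first inequality is Lemma 7.1. The last statement follows from the two inequalities and Corollary 5.3. We prove the second inequality in three steps.

*Step 1: there are few blocks.* In each orbit of size at least two, choose a minimal block of imprimitivity of size at least two, possibly the whole orbit, and take its translates. Treat each point fixed by $G$ as a singleton block. By minimality, the stabilizer of a block $B$ induces a primitive group $G^B$ on it.

Pairing up the fixed points and applying Lemma 7.2(a) shows that there are at most $2\Lambda+1$ of them. Suppose the $i$-th remaining orbit has $q_i$ blocks of size $b_i$. The pairs inside these blocks form an invariant graph with at most $q_ib_i^2/2$ edges, and it contains a matching of size at least $q_ib_i/3$. Lemma 7.2(a) gives $\sum_i2q_i/9\le\Lambda$. So the total number of blocks is $q\le8\Lambda$.

*Step 2: large blocks carry alternating groups.* Put $b_0=C_1\Lambda^2\log^2(2\Lambda)$ for a large constant $C_1$, and call a block *large* if its size exceeds $b_0$. Let $B$ be a large block of size $b$. We have $[G:G_{(B)}]\le q|G^B|$. If $G^B$ did not contain $\operatorname{Alt}(B)$, then Lemma 7.2(b) and Maróti's theorem would give
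$$b-1\le2\Lambda\big(\log(800\Lambda)+\sqrt b\log b\big),$$
which is false for $b>b_0$.

Let $N\trianglelefteq G$ consist of the elements that fix every block setwise. The group $N^B$ it induces on $B$ is normal in $G^B$, with index at most $q!<b!/2$. Hence $N^B\ge\operatorname{Alt}(B)$.

*Step 3: large blocks move independently.* Let $B'\ne B$ be any block, and let $N'$ be the kernel of the action of $N$ on $B'$. The group induced by $N'$ on $B$ is normal in $N^B$, so it is trivial or contains $\operatorname{Alt}(B)$.

Suppose it is trivial. Then $N^B$ is a quotient of $N^{B'}$, so $|B'|\ge b$ and $B'$ is large. Proper quotients of $N^{B'}$ have order at most two, so the quotient map is an isomorphism and $|B'|=b$. Since $b>6$, this isomorphism is induced by a bijection $B\to B'$ that commutes with $N$.

View the bijection as a matching, and let $\Gamma$ be the union of its $G$-translates. Since $N$ is normal, each translate is again a bijection between two large blocks that commutes with $N$. Two large blocks admit at most one such bijection, because the alternating group has trivial centralizer. Hence $\Gamma$ has maximum degree $\Delta\le q$ and at least $\Delta b$ edges. It contains a matching of size at least $|\Gamma|/(2\Delta)$, so Lemma 7.2(a) gives
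$$\Lambda\ge\frac{|\Gamma|}{4\Delta^2}\ge\frac b{4q}\ge\frac b{32\Lambda}.$$
This contradicts $b>b_0$.

Thus every kernel $N'$ induces at least $\operatorname{Alt}(B)$ on $B$. If two normal subgroups of $N$ have this property, so does their intersection: it contains their commutator, and $\operatorname{Alt}(B)$ is perfect. Intersecting over all $B'\ne B$ shows that $G$ contains $\operatorname{Alt}(B)$ acting trivially outside $B$.

Keep the large blocks and split the others into singletons. This partition shows that $a(G)\le qb_0$. ∎

## 8 Applications to Trees, Blocks and Graphs

In this section "most orders" means at least 99% of them. By Theorem 6.3, $\lambda_*\asymp\kappa^{-1/2}$ in most orders.

**Lemma 8.1.** *Let $q\ge0$. If $\mathbb E_ge^{\theta(\operatorname{fix}(g)-q)}\le2e^{C\theta^2n}$ for all $\theta>0$, then $\kappa(G)=O(1+q^2/n)$.*

*Proof.* Use $\max(y,0)^{2k}\le(2k/\theta)^{2k}e^{\theta y}$ with $\theta=\sqrt{k/n}$. This gives $\|\operatorname{fix}\|_{2k}\le q+O(\sqrt{kn})$. ∎

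**Corollary 8.2 (Trees).** *Take a rooted tree whose $n$ leaves have the same depth, and in which every vertex at height $i\ge1$ has $d_i\ge2$ children. Let $G$ be its automorphism group acting on the leaves. Then $\lambda_*\asymp1$ in most orders. For the binary tree in left-to-right order, $\lambda_*\asymp n^{-1/2}$.*

*Proof.* Fix $\theta>0$. Let $1+u_i$ be the mean of $e^{\theta\operatorname{fix}}$ for a uniform automorphism of a subtree of height $i$, so that $u_0=e^\theta-1$. If $\xi$ is the number of fixed points of a uniform element of $S_{d_i}$, then
$$1+u_i=\mathbb E(1+u_{i-1})^\xi=\sum_{j=0}^{d_i}\frac{u_{i-1}^j}{j!}\le\min\{e^{u_{i-1}},(1+u_{i-1})^{d_i}\}.$$

Suppose $\theta\le1/8$, so that $u_0\le2\theta$. While $u_{i-1}\le1$ we have $u_i\le u_{i-1}+u_{i-1}^2$, and hence $1/u_i\ge1/u_{i-1}-1$. Thus $u_i\le1$ up to height $i_0=\lfloor1/(4\theta)\rfloor$. Using the other bound above this height, we get
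$$\mathbb E_ge^{\theta\operatorname{fix}(g)}\le\max\{2,\,2^{n2^{-i_0}}\}\le2e^{C\theta^2n}.$$
For $\theta>1/8$, the trivial bound $e^{\theta n}\le e^{8\theta^2n}$ suffices. Lemma 8.1 gives $\kappa=O(1)$.

In the binary tree, the $n/2$ sibling pairs form one orbit, and the left-to-right order contains all of them. Lemma 3.5(c) gives $\lambda_*^2\le2/n$. Comparison with the trivial group gives the matching lower bound. ∎

**Corollary 8.3 (Blocks).** *Let $G$ be the product of the symmetric groups on the parts of a partition of $[n]$ into $q$ parts. Then $\lambda_*\asymp\min\{1,\sqrt n/q\}$ in most orders.*

*Proof.* We have $r_2(G)\ge q^2$, so $\kappa\ge q^2/n$. In the other direction,
$$\mathbb E_ge^{\theta\operatorname{fix}(g)}\le\exp\big(\min\{q(e^\theta-1),\theta n\}\big)\le e^{q\theta+\theta^2n},$$
so Lemma 8.1 applies. ∎

In most orders, then, a walk with balanced binary labels reproduces the joint law of $\sqrt n$ separate counts with error $O(\lambda)$.

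**Corollary 8.4 (Graph properties).** *Let $v\ge3$, and let $G=S_v$ act on the $n=\binom v2$ vertex pairs. In every order,*
$$\frac c{\sqrt v}\le\lambda_*\le C\sqrt{\frac{\log v}v}.$$
*Up to constants, the lexicographic order attains the lower bound and most orders attain the upper bound.*

*Proof.* The upper bound is Lemma 3.5(b).

In the lexicographic order, all but at most $v$ steps join two pairs with a common vertex. These steps lie in one orbit of size at most $v^3$, so Lemma 3.5(c) gives $\lambda_*^2\le C/v$.

Next we bound $\kappa$. If $g$ fixes $j$ vertices, then it fixes at most $(j^2+v)/2$ pairs, so $\operatorname{fix}(g)^2/n\le2j^2+2$. This happens with probability at most $1/j!$. Put $K=8v/\log v$. Since $(j/v)\log v\le\log j$ for $3\le j\le v$,
$$\mathbb E_g\exp\Big(\frac{\operatorname{fix}(g)^2}{Kn}\Big)\le C\sum_{j\ge0}\frac{j^{j/4}}{j!}=O(1).$$
Thus $r_{2k}\le C\,k!\,(Kn)^k$, and $\kappa\le Cv/\log v$. This proves the claim about most orders.

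It remains to prove the lower bound for an arbitrary order. Let $\Gamma$ join the coordinates at distance one or two along $P$, and let $Y$ count the $\gamma\in\Gamma$ with $g\gamma\in\Gamma$. A cycle of length two or three in $P\sqcup gP$ consists of one subpath of each path, and it is determined by their common ends. So there are at most $Y$ such cycles. There are at most $n4^\ell$ cycles of any length $\ell$. Every even subgraph is an edge-disjoint union of cycles, so for $\lambda\le1/8$, equation (2) gives
$$Z(\lambda)\le\mathbb E_g\prod_{\text{cycles }F}(1+\lambda^{|F|})\le e^{512n\lambda^4}\,\mathbb E_ge^{\lambda^2Y}.\tag{4}$$

Each $\gamma\in\Gamma$ is a pair of vertex pairs, and it spans three or four vertices. We have $|\Gamma|\le v^2$, and each vertex is spanned by at most $4v$ members of $\Gamma$. We claim that, for every set $R$ of at most $4k$ vertices,
$$\mathbb E\big[Y\bigm|g|_R\big]\le Ckv.$$
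If $v\le8k+8$, this follows from $Y\le v^2$. Otherwise, at most $16kv$ members of $\Gamma$ meet $R$. Each of the others is mapped to a given member of $\Gamma$ with conditional probability $O(v^{-3})$, so together they contribute $O(v)$. This proves the claim.

Expand $Y^{k-1}$ as a sum over tuples $\gamma_1,\dots,\gamma_{k-1}$, and in each term condition on the images of the vertices they span. The claim gives $\mathbb EY^k\le Ckv\,\mathbb EY^{k-1}$, so $\mathbb EY^k\le k!(Cv)^k$. By (4), $Z(\lambda)\le2$ when $\lambda^2=c/v$. ∎

In particular, suppose a $\lambda$-expander walk with balanced binary labels writes the edges of a graph in any order. Then the isomorphism type of that graph is within $O(\lambda\sqrt v)$ in TVD of the type of a uniformly random graph.

## 9 Proof Strengths and Limitations

The main theorems hold for every permutation group, with constants that depend on neither the group nor $n$. We have not optimized these constants, and the one in Theorem 5.2 is very large. The results locate the threshold up to a constant factor and do not decide when it is sharp.

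The lower bound is proved for even $p$ and $\lambda\le1/8$, and it does not improve as $p$ grows. It therefore matches the upper bound only when $f$ is bounded below.

In Theorem 7.3 the exponent $3$ cannot be reduced below $2$. Indeed, for large $v$ the group of Corollary 8.4 contains no $3$-cycle of coordinates, so $a(G)\asymp v^2$ while $\Lambda(G)\asymp v$. We do not know the correct exponent.

Finally, the good orders in Corollary 8.2 are found at random. We leave open the construction of an explicit one for the binary tree.

## Appendix A: Technical Lemmas

**Lemma A.1.** *In a loopless multigraph of maximum degree at most $4$, for $0\le t\le1/16$,*
$$\sum_{F\text{ leafless}}t^{|F|}\le\sum_{F\text{ even}}(8t)^{|F|}.$$

*Proof.* The empty set contributes $1$ to each side. If $F$ is nonempty and leafless, choose one cycle in each of its components and let $F'$ be their union. Then $F'$ is nonempty and even, and it has $|F'|$ vertices.

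Given $F'$, we recover $F$ by exploration. Start with the vertices of $F'$ reached and its edges examined. Repeatedly take the first unexamined edge at a reached vertex and record whether it lies in $F$. If it does, mark its other end as reached. This finds all of $F$, because every component of $F$ meets $F'$.

Each vertex of $F'$ has at most two further edges, and each newly reached vertex has at most three. So if $|F\setminus F'|=m$, the record has at most $2|F'|+3m$ bits. Padded with zeros to this length, it determines $F$. The total weight assigned to $F'$ is therefore at most
$$\sum_{m\ge0}2^{2|F'|+3m}t^{|F'|+m}\le2(4t)^{|F'|}\le(8t)^{|F'|}.\qquad∎$$

The next lemma is Herbst's argument, applied to the following inequality.

*Log-Sobolev inequality (Theorem 1 of [BB19], Ising case).* Let $\mu(x)\propto e^{-x^TMx/2}$ on $\{\pm1\}^n$, where $M$ is positive definite and $\|M\|<1$. Then every real function $\varphi$ satisfies
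$$\operatorname{Ent}_\mu(\varphi^2)\le\frac12\Big(1+\frac{2\|M\|}{1-\|M\|}\Big)\sum_i\mathbb E_\mu\big(\varphi(x)-\varphi(x^i)\big)^2,$$
where $\operatorname{Ent}_\mu(w)=\mathbb E_\mu[w\log w]-\mathbb E_\mu w\,\log\mathbb E_\mu w$.

**Lemma A.2.** *Let $\mu$ be the law of $S(n,2,\lambda)$ with $0<\lambda\le1/8$. If $\sum_i(H(x)-H(x^i))^2\le\sigma^2$ for all $x$, then $\mathbb E_\mu e^H\cdot\mathbb E_\mu e^{-H}\le e^{3\sigma^2}$.*

*Proof.* The measure $\mu$ has the form above with $M=\operatorname{artanh}(\lambda)(2I-A_P)$, where $A_P$ is the adjacency matrix of $P$. This matrix is positive definite and $\|M\|<0.51$, so the log-Sobolev constant is at most $2$.

Take $\varphi=e^{\theta H/2}$. Since $\mu(x^i)/\mu(x)\le(9/7)^2<2$,
$$\mathbb E_\mu\big(\varphi(x)-\varphi(x^i)\big)^2\le3\,\mathbb E_\mu\big(\varphi(x)-\varphi(x^i)\big)_+^2\le\frac{3\theta^2}4\,\mathbb E_\mu\big[e^{\theta H(x)}(H(x)-H(x^i))^2\big].$$
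Summing over $i$ gives
$$\frac{d}{d\theta}\Big(\frac1\theta\log\mathbb E_\mu e^{\theta H}\Big)=\frac{\operatorname{Ent}_\mu(e^{\theta H})}{\theta^2\,\mathbb E_\mu e^{\theta H}}\le\frac32\sigma^2.$$
The function being differentiated extends smoothly to $\theta=0$. Integrating over $[-1,1]$ proves the lemma. ∎
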